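# LOCAL K-FUNCTIONS AND SIMPLE SINGULARITIES FOR SMOOTH CONSTRAINTS OF CORANK ONE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

At a regular point of an equality constraint, local optimality can always be certified by one multiplier. Ioffe and Tikhomirov [2] have shown that $x_0$ locally minimizes $f_0$ subject to $F(x)=0$ if and only if, for some $\Lambda$ and every $\beta>0$,
$$\varphi_\beta(x)=f_0(x_0)-\langle\Lambda,F(x)\rangle-\beta\|F(x)\|$$
is a local K-function. Đỗ Văn Lưu [1] has constructed such functions for an $M$-regular cone constraint $F(x)\in M$. When $F'(x_0)$ is not surjective, however, he needs more than local optimality: either a second-order sufficient condition, or minimality of the Lagrangian on the feasible set. This suggests a question. *How singular may $F$ be if the theorem of Ioffe and Tikhomirov is to hold for every smooth objective?*

Criteria for exact penalization of a given objective are surveyed by Burke [3], and Avakov, Arutyunov and Izmailov [4] have studied exact penalties for 2-regular constraints. For a pair of quadratic forms one has Finsler's lemma [5]. The closest results known to us are those of Ruiz [6] and Fernando [7], [8]. They determine the analytic surface germs in $\mathbb R^3$ on which every non-negative analytic germ is a sum of squares or, equivalently, has a non-negative analytic extension. On those surfaces K-functions exist for all analytic objectives. But the sum-of-squares property fails in every dimension greater than two (see [9, Theorem 1.1]), and its failure does not exclude K-functions.

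Here we answer the question for $C^\infty$ data when $F'(x_0)$ is a Fredholm operator of corank one. Unless the degenerate equation is redundant, the theorem holds exactly at an explicit list of real simple singularities of types $A$, $D$, $E$, in any number of variables (Theorem 3.1). Only the type $A_1$ among them is 2-regular. For analytic data exactly two non-isolated types are added (Theorem 5.1). Finally, the list of Theorem 3.1 is sufficient for the corresponding property of $M$-regular cone constraints of corank one. It is also necessary when the reduced Hessian is indefinite and the cone has a uniformly positive functional (Theorem 5.2).

## 2. A REDUCTION OF PROBLEM (II) AND A GENERAL SUFFICIENT CONDITION

Let $F$ map a neighbourhood of $x_0$ in a real Banach space $X$ into a real Banach space $Y$, and let $M\subset Y$ be a closed convex cone. We consider the problems
$$\text{(I)}\quad f_0(x)\to\inf,\qquad F(x)\in M;$$
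$$\text{(II)}\quad f_0(x)\to\inf,\qquad F(x)=0;$$
$$\text{(III)}\quad f_0(x)+\langle\Lambda,F(x)\rangle+\beta\|F(x)\|\to\inf,$$
where $\Lambda\in Y^*$ and $\beta>0$. "Smooth" always means $C^\infty$.

**Assumptions.**

(i) $F$ is smooth and $F(x_0)=0$;

(ii) $F'(x_0)$ has a kernel of finite dimension $n$ and a range $Y_1$ of codimension one.

A function $\varphi$ is a *local K-function* if $\varphi(x_0)=f_0(x_0)$, $\varphi\le f_0$ near $x_0$, and $\varphi\ge\varphi(x_0)$ at the feasible points near $x_0$. Thus $\varphi_\beta$ is a local K-function of Problem (II) precisely when $x_0$ locally solves Problem (III).

**DEFINITION 2.1.** *$F$ has property (K) at $x_0$ if, for every smooth $f_0$ for which $x_0$ locally solves Problem (II), there is $\Lambda\in Y^*$ such that $x_0$ locally solves Problem (III) for every $\beta>0$.*

Write $Y=Y_1\times\mathbb R$. The inverse function theorem gives coordinates $(u,\xi)\in Y_1\times\mathbb R^n$, centred at $x_0$, in which
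$$F(u,\xi)=(u,G(u,\xi)),\qquad G'(0,0)=0.$$
We call $g(\xi)=G(0,\xi)$ the *reduced function* and put $Z=g^{-1}(0)$. Functions on $\mathbb R^n$ are regarded as germs at $0$. The letters $C$, $L$ denote sufficiently large constants. A smooth germ is *flat* if its Taylor series is zero.

A *test function* is a smooth $h$ with $h(0)=0$ and $h\ge0$ on $Z$. A number $\lambda$ is a *multiplier* for $h$ if, for each $\beta>0$, we have $h+\lambda g\ge-\beta|g|$ near $0$. Equivalently,
$$\lambda_-:=\limsup_{\xi\to0,\ g>0}\Big(-\frac hg\Big)\ \le\ \lambda\ \le\ \liminf_{\xi\to0,\ g<0}\Big(-\frac hg\Big)=:\lambda_+ ,\tag{2.1}$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

We shall use two known results.

**THEOREM 2.1** ([6], [7]; see also [9, Theorem 1.4]). *Let $c(s,t)$ be one of*
$$s^2t,\quad s^2t+(-t)^k\ (k\ge3),\quad s^3+t^4,\quad s^3+st^3,\quad s^3+t^5.$$
*Every analytic germ on $\mathbb R^3$ which is non-negative on the surface $z^2=c(s,t)$ is a sum of squares of analytic germs plus an analytic multiple of $z^2-c$.*

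**THEOREM 2.2** (the splitting lemma and Arnold's classification; see [10, Part II]).

*a) A smooth germ with $g(0)=0$, $g'(0)=0$ can be written in suitable coordinates as $q(w)-c(v)$, where $q=\pm w_1^2\pm\dots\pm w_r^2$ and $c=O(|v|^3)$.*

*b) Let $v=(s,t)$, and let $c_3$ be the cubic part of $c$. Up to a smooth change of coordinates:*

- *if $c_3=s^2t-t^3$, then $c=c_3$;*
- *if $c_3=s^2t$, then $c=s^2t\pm t^k$ with $k\ge4$, or $c-s^2t$ is flat;*
- *if $c_3=s^3$, then $c$ is $s^3\pm t^4$, $s^3+st^3$ or $s^3+t^5$, unless the coefficients of $t^4$, $st^3$, $t^5$ in $c$ all vanish.*

**LEMMA 2.1.** *$F$ has property (K) if and only if every test function has a multiplier.*

*Proof.* Let $x_0$ locally solve Problem (II), with $f_0(x_0)=0$. Then $h(\xi)=f_0(0,\xi)$ is a test function. With $p=\partial_uf_0(0,0)$ we have, as $(u,\xi)\to0$,
$$f_0(u,\xi)=h(\xi)+\langle p,u\rangle+o(\|u\|),\qquad G(u,\xi)=g(\xi)+o(\|u\|).\tag{2.2}$$
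In particular $|g|+\|u\|\le C\|F\|$. If $\lambda$ is a multiplier for $h$ and $\Lambda=(-p,\lambda)$, then
$$f_0+\langle\Lambda,F\rangle=h+\lambda g+o(\|u\|)\ge-o(\|F\|).$$
Conversely, given a test function $h$, apply (K) to $f_0(u,\xi)=h(\xi)$ and put $u=0$. ∎

Give the variables $\xi_i$ positive weights $\omega_i$, and put $\delta_\varepsilon\xi=(\varepsilon^{\omega_i}\xi_i)$. A smooth germ $f$ *has weight $\ge1$* if all the monomials of its Taylor series do. We then write $\hat f$ for the sum of its terms of weight exactly $1$. By Taylor's formula, $f_\varepsilon=\varepsilon^{-1}f\circ\delta_\varepsilon$ tends to $\hat f$ in $C^1$ on compact sets as $\varepsilon\to0$.

**LEMMA 2.2.** *Let $g$ and a test function $h$ have weight $\ge1$. Suppose that $\hat h>0$ at every non-zero critical point of $\hat g$. Then*

*a) $\hat h\ge0$ on $\{\hat g=0\}$;*

*b) every $\lambda$ with $\hat h+\lambda\hat g\ge0$ on $\mathbb R^n$ is a multiplier for $h$.*

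*Proof.* a) A non-critical zero of $\hat g$ is a limit of zeros of $g_\varepsilon$, at which $h_\varepsilon\ge0$. The critical zeros are covered by the hypothesis.

b) Put $H=h+\lambda g$, and suppose that $H(\xi_j)<-\beta|g(\xi_j)|$ for some $\beta>0$ and $\xi_j\to0$. Write $\xi_j=\delta_{\varepsilon_j}\eta_j$ with $|\eta_j|=1$ and $\varepsilon_j\to0$. We may assume $\eta_j\to\eta$. In the limit,
$$0\le\hat H(\eta)\le-\beta|\hat g(\eta)|.$$
Hence $\hat g(\eta)=\hat h(\eta)=0$. The hypothesis gives $\hat g'(\eta)\ne0$, while $\hat H'(\eta)=0$ because $\eta$ minimizes $\hat H$. So $g_{\varepsilon_j}$ has a zero $\tilde\eta_j$ with $|\tilde\eta_j-\eta_j|\le C|g_{\varepsilon_j}(\eta_j)|$, and
$$H_{\varepsilon_j}(\eta_j)\ge H_{\varepsilon_j}(\tilde\eta_j)-o(1)|\tilde\eta_j-\eta_j|\ge-o(1)|g_{\varepsilon_j}(\eta_j)|.$$
This contradicts the choice of $\xi_j$. ∎

The next statement is a standard variant of Finsler's lemma.

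**LEMMA 2.3.** *Let $P$, $Q$ be quadratic forms, with $P\ge0$ on $\{Q=0\}$ and $P>0$ at the non-zero critical points of $Q$. Then $P+\lambda Q\ge0$ for some $\lambda$.*

*Proof.* By [5], the conclusion holds if $P>0$ on $\{Q=0\}\setminus\{0\}$. This covers semidefinite $Q$, whose zeros are all critical. If $Q$ is indefinite, we obtain $P+\varepsilon|\cdot|^2+\lambda_\varepsilon Q\ge0$. The numbers $\lambda_\varepsilon$ stay bounded as $\varepsilon\to0$, since $Q$ takes both signs, and we pass to a limit. ∎

## 3. A NECESSARY AND SUFFICIENT CONDITION FOR PROPERTY (K)

**THEOREM 3.1.** *Under Assumptions (i), (ii), $F$ has property (K) at $x_0$ if and only if either $g\equiv0$, or in suitable smooth coordinates*
$$\pm g=q(w)-c(v),\qquad q=w_1^2\pm w_2^2\pm\dots\pm w_r^2,\quad r\ge1,\tag{3.1}$$
*with $v$, $c$, $q$ as in one line of the following table.*

| Type | $v$ | $c$ | Further condition on $q$ |
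|---|---|---|---|
| $A_1$ | absent | $0$ | indefinite |
| $A_{k-1}$, $k\ge3$ | $t$ | $t^k$ | indefinite |
| $D_{k+1}$, $k\ge3$ | $(s,t)$ | $s^2t+(-t)^k$ | none |
| $E_6$ | $(s,t)$ | $s^3+t^4$ | none |
| $E_7$ | $(s,t)$ | $s^3+st^3$ | none |
| $E_8$ | $(s,t)$ | $s^3+t^5$ | none |

We prove sufficiency here and necessity in Section 4. The existence of multipliers is unaffected by changes of coordinates and of the sign of $g$, so we take $g=q-c$. For a test function $h$ put
$$e(v)=h(0,v),\qquad \ell(v)=\partial_wh(0,v).$$

**LEMMA 3.1.** *a) If $q$ is indefinite, then $h\ge-C|g|$.*

*b) Suppose that $q$ is indefinite, or that $q=|w|^2$ and $c$ is as in Theorem 2.1. Then for every $N$ there is $C$ such that, near $0$,*
$$e\ge-C(|c|+|v|^N),\qquad |\ell|^2\le C(|e|+|c|+|v|^N).\tag{3.2}$$

*Proof.* a) Let $g(\xi)\ne0$, and choose $w_i$ whose square enters $q$ with the sign opposite to that of $g(\xi)$. Replacing $w_i$ by $w_i+\tau$ turns $g$ into a quadratic polynomial in $\tau$. Its roots satisfy $\tau_-<0<\tau_+$ and $|\tau_-\tau_+|=|g(\xi)|$, and they tend to $0$ with $\xi$. At both roots $h\ge0$. The error formula for linear interpolation gives $h(\xi)\ge-C|\tau_-\tau_+|$.

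b) We may take $N\ge2$ even. Put $w_i=z$, and set the other components of $w$ equal to zero. On this subspace
$$h\ge-C\big(|g|+|(z,v)|^N\big).\tag{3.3}$$
For indefinite $q$ this follows from a). For $q=|w|^2$, let $T$ be the Taylor polynomial of degree $N-1$ of the restriction of $h$. The polynomial $T+L|(z,v)|^N$ is non-negative on $z^2=c$ near $0$. By Theorem 2.1 it is at least $-C|g|$, which gives (3.3).

It follows that
$$e(v)+\ell_i(v)z\ge-C(z^2+|c|+|v|^N).$$
Taking $z=0$ gives the first inequality of (3.2). Taking $v=0$ shows that $\ell_i(0)=0$. We may therefore take $z=-\ell_i(v)/(2C)$, which gives the second. ∎

*Proof of sufficiency in Theorem 3.1.* The case $g\equiv0$ is trivial. Let $g$ be in the table, and let $h$ be a test function.

Suppose that coordinates and weights for $v$ have been chosen so that $c$ and $e$ have weight $\ge1$. Rescaling (3.2), with $N$ large, shows that all terms of $\ell$ have weight $\ge\frac12$ and that
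$$\hat e\ge-C|\hat c|.\tag{3.4}$$
Give each $w_i$ the weight $\frac12$. Then $g$ and $h$ have weight $\ge1$, and
$$\hat g=q-\hat c,\qquad \hat h=P(w)+\langle\ell_*(v),w\rangle+\hat e(v),\tag{3.5}$$
where $P$ is a quadratic form and $\ell_*$ is the part of $\ell$ of weight $\frac12$. The hypothesis of Lemma 2.2 becomes
$$\hat e>0\ \text{ at every non-zero critical point of }\hat c.\tag{3.6}$$
It suffices to find weights satisfying (3.6) and a number $\lambda$ with $\hat h+\lambda\hat g\ge0$. The weights will depend on $h$.

By (3.2), $e\ge-C|v|^3$. So $e'(0)=0$ and $e''(0)$ is positive semidefinite. We distinguish three cases according to its kernel.

**Case 1: the kernel is zero.** This includes the type $A_1$. Take all weights equal to $\frac12$. Then (3.6) holds and $\hat g$, $\hat h$ are quadratic forms. Lemmas 2.2 a) and 2.3 provide $\lambda$.

**Case 2: the kernel is a line.** By the splitting lemma we change the coordinates $v$ so that $e=s^2+e_0(t)$. If $v$ is one-dimensional, all terms containing $s$ are omitted. Put
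$$\kappa=\min\{\operatorname{ord}e_0,\ \operatorname{ord}c(0,t),\ 2\operatorname{ord}\partial_sc(0,t)\}\ge3.$$
This number is finite. Indeed, in the original coordinates $c$ is weighted homogeneous with no non-zero critical point. Hence $|c'(v)|\ge|v|^N$ for some $N$, and $c'$ cannot be flat along the new $t$-axis.

Give $s,t$ the weights $\frac12,\frac1\kappa$. Since $c=O(|v|^3)$, its terms divisible by $s^2$ have weight $>1$. Thus
$$\hat e=s^2+at^\kappa,\qquad \hat c=bt^\kappa+dst^{\kappa/2},\qquad (a,b,d)\ne0,$$
with $d=0$ for odd $\kappa$. If $\hat c\ne0$, its critical points have $t=0$. If $\hat c=0$, then (3.4) forces $\kappa$ to be even and $a>0$. Either way (3.6) holds.

For even $\kappa$, both $\hat g$ and $\hat h$ are quadratic forms in $(w,s,z)$, where $z=t^{\kappa/2}$. Every point $(w,s,z)$ arises, up to sign, from a point $(w,s,t)$. So Lemma 2.2 a) and (3.6) give the hypotheses of Lemma 2.3, which provides $\lambda$.

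For odd $\kappa$ we have $b\ne0$, and $\hat h+(a/b)\hat g$ is independent of $t$. The equation $\hat g=0$ can always be solved for $t$. By Lemma 2.2 a), $\hat h+(a/b)\hat g\ge0$ everywhere.

**Case 3: $v=(s,t)$ and $e''(0)=0$.** Keep $c$ in its normal form. With the weights $\frac13,\frac13$, inequality (3.4) and oddness show that the cubic parts satisfy $|e_3|\le C|c_3|$. Since $c_3$ is a product of real linear forms, $e_3=\mu c_3$ for some $\mu$. Replacing $h$ by $h+\mu g$, we may assume that $e=O(|v|^4)$. We shall now obtain $\hat h\ge0$.

*Type $D_{k+1}$.* Put
$$\kappa=\min\{k,\ \operatorname{ord}e(0,t),\ 2\operatorname{ord}\partial_se(0,t)-1\}\ge3,$$
and give $s,t$ the weights $\frac{\kappa-1}{2\kappa},\frac1\kappa$. The terms of $e$ divisible by $s^2$ have weight $>1$. Hence
$$\hat c=s^2t+b(-t)^\kappa,\qquad \hat e=at^\kappa+dst^{(\kappa+1)/2},\qquad (a,b,d)\ne0.$$
Here $b=1$ if $\kappa=k$ and $b=0$ otherwise, and $d=0$ for even $\kappa$.

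Let $\kappa$ be odd. The substitution $(s,t)\mapsto((-1)^{(\kappa-1)/2}s,-t)$ changes the signs of $\hat e$ and $\hat c$. So (3.4) yields $|a+ds|\le C|s^2-b|$ for all $s$. Consequently $a=d=0$ and $b=1$. Thus $\hat c=c$, and (3.6) holds vacuously. No monomial in $s,t$ has weight $\frac12$, so $\hat h=P(w)$. Since $c$ takes all real values, Lemma 2.2 a) gives $P\ge0$.

Let $\kappa$ be even. If $b=1$, then (3.6) holds vacuously. If $b=0$, then $a>0$ by (3.4), and the critical points of $\hat c$ have $s=0$, so (3.6) holds again. The only monomial in $s,t$ of weight $\frac12$ is $t^{\kappa/2}$. By (3.5), $\hat h$ is independent of $s$ and takes equal values at $(w,t)$ and $((-1)^{\kappa/2}w,-t)$. For $t\ne0$, the equation
$$s^2t=q(w)-bt^\kappa$$
can be solved for $s$ at one of these two points. Hence $\hat h\ge0$.

*Types $E_6$, $E_7$, $E_8$.* Let $a$ be the coefficient of $t^4$ in $e$. If the type is $E_6$, or if $a\ne0$, give $s,t$ the weights $\frac13,\frac14$. Then $\hat e=at^4$. For $E_6$ we have $\hat c=c$. For $E_7$ and $E_8$ we have $\hat c=s^3$, and $a>0$ by (3.4). So (3.6) holds. By (3.5), $\hat h$ is independent of $s$, while $\hat g=0$ can always be solved for $s$. Hence $\hat h\ge0$.

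There remain $E_7$ and $E_8$ with $a=0$. With the weights $\frac13,\frac29$ we have $\hat e=bst^3$, and $\hat c$ is $s^3+st^3$ or $s^3$. In both cases (3.4) forces $b=0$. For $E_7$ we keep these weights. For $E_8$ we pass to the weights $\frac13,\frac15$. Then $\hat e=dt^5$, and (3.4) at the points $\pm(1,-1)$ gives $d=0$.

For both types we now have $\hat c=c$ and $\hat e=0$, and no monomial in $s,t$ has weight $\frac12$. As before, $\hat h=P(w)\ge0$. Sufficiency is proved. ∎

## 4. PROOF OF NECESSITY

Suppose that $g\not\equiv0$ and that every test function has a multiplier. Then every test function satisfies
$$h\ge-C|g|,\qquad h'(0)=0,\qquad \lambda_-\le\lambda_+.\tag{4.1}$$

**Step 1: $g''(0)\ne0$.** If $g$ is flat, then $\pm g/|\xi|^2$ are smooth test functions, and one of them violates (4.1). Suppose that $g$ has finite order at least $3$. Choose a unit vector $d$ at which its lowest homogeneous part is non-zero. A narrow double cone about $\mathbb Rd$ contains no small non-zero point of $Z$. So
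$$h=(1-\varepsilon)|\xi|^2-\langle d,\xi\rangle^2$$
is a test function for small $\varepsilon>0$. It violates (4.1) along $\mathbb Rd$.

After changing the sign of $g$ if necessary, we may therefore write $g=q(w)-c(v)$, with $q$ as in (3.1), $v\in\mathbb R^m$ and $c=O(|v|^3)$.

**Step 2: $c_3$ does not vanish identically on any plane $\Pi\subset\mathbb R^m$.** Suppose that it does. Write $v=(t,v')$, with the $t$-axis in $\Pi$. We first find a curve
$$\gamma_-(\tau)=\tau d_-+\tau^2b_-,$$
with $d_-\neq0$ on that axis, along which $g<0$ for small $\tau>0$. If $q$ is indefinite, take for $b_-$ a large vector in a negative direction of $q$. This works because $c=O(|v|^4)$ on $\Pi$.

Let $q=|w|^2$, and suppose that there is no such curve. With $\rho^4=t^4+|v'|^2$, Taylor's formula gives
$$c=bt^4+t^2l(v')+tR(t^2,v')+O(\rho^6),$$
where $l$ is linear and $R$ is a quadratic form. The curves $w=0$, $(t,v')=(\pm\tau,\tau^2\zeta)$ show that $l=0$ and $b\le0$, and that $R=0$ if $b=0$. It follows that $t^2c\le C\rho^8$; for $b<0$ we use here that $bt^6+C|t|^3\rho^4$ is bounded above by a multiple of $\rho^8$. On $Z$ we have $w_1^2\le c$, so
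$$h=w_1t+L(t^4+|v'|^2)$$
is a test function. Along $t=\tau$, $w_1=-\tau^2$, with the other variables zero, $h\sim-\tau^3$ and $g=O(\tau^4)$. This contradicts (4.1). Hence $\gamma_-$ exists.

Complete $d_-$ to a basis $d_-,d_+$ of $\Pi$. Let $\gamma_+(\tau)=\tau d_++\tau^2b_+$, with $b_+$ large on the $w_1$-axis. Then $g(\gamma_+(\tau))>0$ for small $\tau>0$. Introduce new coordinates $(s,t,\zeta)$ on $\mathbb R^n$ by
$$\xi=\gamma_+(s)+\gamma_-(t)+\zeta,$$
where $\zeta$ runs over a complement of $\Pi$. Then $g(s,t,0)$ has order at least $4$, and $\partial_\zeta g(s,t,0)$ has order at least $2$. Put
$$\sigma=s^2t^2+|\zeta|^2,\qquad g_+=g(s,0,0)+t\,\partial_tg(s,0,0)+\langle\partial_\zeta g(s,0,0),\zeta\rangle .$$
We have
$$g_+=O(s^4+|t||s|^3+|\zeta|s^2)=O(\sigma)\qquad(|s|\le|t|),$$
$$g-g_+=O(s^2t^2+|\zeta||st|+|\zeta|^2)=O(\sigma)\qquad(|t|\le|s|).$$
So $g_+=O(\sigma)$ on $Z$, and $h=L\sigma+g-2g_+$ is a test function. But $h=-g$ on $\gamma_+$ and $h=g$ on $\gamma_-$. Thus $\lambda_-\ge1$ and $\lambda_+\le-1$, contrary to (4.1).

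**Step 3: on every plane, $c_3$ is a product of real linear forms.** Otherwise there are linear coordinates $v=(s,t,v')$ with $c_3(s,t,0)=t(s^2+t^2)$. Put $\sigma=|w|^2+|v'|^2+s^4+t^4$. Then
$$g=-t(s^2+t^2)+O(\sigma),$$
so $h=t^3+L\sigma$ is a test function. Let $w=0$ and $v'=0$. On the ray $s=0$, $t<0$ we have $g>0$ and $-h/g\to1$. On the ray $s=t>0$ we have $g<0$ and $-h/g\to\frac12$. This contradicts (4.1).

**Step 4: $m\le2$.** Otherwise restrict $c_3$ to a three-dimensional subspace. By Step 2 this ternary cubic has no real linear factor. It is therefore square-free, and its projective curve has finitely many singular points.

The real curve meets every real line, so it is infinite and contains a smooth arc. This arc is not straight. Hence at one of its points the tangent meets the curve with multiplicity exactly two. A small displacement of the tangent, to the appropriate side, turns this double root into two non-real roots. This contradicts Step 3.

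**Step 5: the normal forms.** Let $m\le1$. If $q$ were definite, there would be a test function with non-zero derivative: $w_1$ if $m=0$; $w_1+Lt^2$ if $c=O(t^4)$; and $t$ if $c$ has order $3$ and is written as $t^3$. So $q$ is indefinite. Then $g$ is of type $A$, unless $m=1$ and $c$ is flat.

Let $m=2$. By Steps 2 and 3, $c_3$ is linearly equivalent to $s^2t-t^3$, $s^2t$ or $s^3$. Theorem 2.2 leaves, besides the table and the case where $c-s^2t$ is flat, three possibilities.

1) *$c=s^2t+t^k$ with $k$ odd.* On $Z$ we have $|t|^k\le|c|\le|w|^2$, so $h=|w|^2+t^k$ is a test function. Take $w=0$. The curve $s=0$, $t<0$ gives $\lambda_-\ge1$. The curve $s=t^{(k-1)/2}$, $t>0$ gives $\lambda_+\le\frac12$. This is impossible.

2) *$c=s^2t-t^k$ with $k$ even, or $c=s^3-t^4$.* If $q$ is indefinite, change the sign of $g$ together with that of $t$, respectively $s$. This brings $g$ into the table. If $q$ is definite, then $c\ge0$ on $Z$. So $t$, respectively $s$, is a test function, contrary to (4.1).

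3) *$c_3=s^3$, and $c$ contains none of $t^4$, $st^3$, $t^5$.* Then
$$c=s^3+a_1s^2t^2+a_2st^4+a_3t^6+o(|s|^3+t^6).$$
Hence $|s|^3\le2|c|+Ct^6$. Since $s^2t^2\le|s|^3+t^6$, the function
$$h=L(|w|^2+t^6)-s^2t^2$$
is a test function. Consider the curves $w=0$, $s=\pm Rt^2$, with $R$ large. On both, $h=-(R^2-L)t^6$, while $g\sim\mp C_\pm t^6$ with $C_\pm>0$. Thus $\lambda_->0>\lambda_+$, contrary to (4.1).

**Step 6: the flat cases.** It remains to exclude $c=\psi(t)$ with $q$ indefinite, and $c=s^2t+\psi(s,t)$, where $\psi$ is flat.

A function of $t$ which is $O(|t|^N)$ for every $N$ is strictly majorized, for small $t\ne0$, by a smooth flat function: join upper bounds on dyadic intervals by a dyadic partition of unity. So there is a smooth flat $\theta\geq 0$ with $|t|\theta(t)^2>|\psi|$ for $t\ne0$ (and $|s|\le|t|$).

In the first case let $\Gamma$ be the curve $w=\theta(t)d_\pm$ for $\pm t\ge0$, where $q(d_\pm)=\pm1$. In the second let $\Gamma$ be the curve $w=0$, $s=\theta(t)$. In both cases $\Gamma$ is smooth, and $g$ has opposite strict signs on its two halves.

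Use coordinates $(\zeta,t)$, where $\zeta$ is the deviation from $\Gamma$ of the variables other than $t$. Then $g(0,t)$ and $\partial_\zeta g(0,t)$ are flat. Therefore
$$h=L|\zeta|^2-\operatorname{sgn}g(0,t)\,\big[g(0,t)+\langle\partial_\zeta g(0,t),\zeta\rangle\big]$$
is smooth. The bracket is $O(|\zeta|^2)$ on $Z$, so $h$ is a test function. On $\Gamma$ we have $h=-|g|$, which contradicts (4.1). The proof of Theorem 3.1 is complete. ∎

*Remark.* No fixed finite order of differentiability of the objective suffices for the whole table. For odd $k\geq 3$ and $g=w_1^2-w_2^2-t^k$, the $C^{k-1}$ function $|w|^2-|t|^k$ is non-negative on $Z$. It equals $-|g|$ on the $t$-axis, so it has no multiplier.

## 5. CONDITIONS FOR ANALYTIC DATA AND FOR PROBLEM (I)

**THEOREM 5.1.** *Let $F$ be real analytic and satisfy (i), (ii). The requirement of Definition 2.1 holds for all analytic $f_0$ if and only if $g\equiv0$, or $g$ has in analytic coordinates a form (3.1) which is in the table or is one of*
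$$A_\infty:\ v=t,\ c=0,\ q\text{ indefinite};\qquad\qquad D_\infty:\ v=(s,t),\ c=s^2t.$$

For $n=3$ the singularities so obtained are exactly the singular hypersurfaces in the list of Ruiz and Fernando, and in that case sufficiency follows directly from their results.

*Proof.* Lemma 2.1 and the splitting lemma hold for analytic data. By Artin's approximation theorem [11], an analytic germ which is formally equivalent to a polynomial is analytically equivalent to it. So the normal forms of Section 4 can be reached analytically, and the two cases of Step 6 become $A_\infty$ and $D_\infty$. A non-zero analytic $g$ is not flat, and all the other test functions in Steps 1–5 are analytic. This proves necessity.

For sufficiency only $A_\infty$ and $D_\infty$ need attention. Lemma 3.1 applies to them. The proof in Section 3, with $k=\infty$, is unchanged unless $\kappa=\infty$ in Case 2 or Case 3. In those two situations, analyticity and (3.2) give $\ell(0,t)=0$. Let $P$ denote the quadratic part of $h$ at $0$.

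In Case 2, $g$ and $h$ vanish together with their first derivatives on the $t$-axis. Apply Lemmas 2.2 a) and 2.3 on the subspace $t=0$, with all weights $\frac12$. After adding a multiple of $g$ to $h$, we have $P(w,s)\ge0$ and $P(0,s)=s^2$. With $\rho=|(w,s)|$,
$$h=P+o(\rho^2),\qquad \partial_wh=\partial_wP+o(\rho)\qquad(\xi\to0).\tag{5.1}$$

In Case 3, after the normalization made there, $e=O(s^2|v|^2)$ and $\ell=O(|s||v|)$. With the weights $\frac13,\frac13$ we have $\hat g=g$ and $\hat h=P(w)$. Every $w$ extends to a point of $Z$, and $Z$ is invariant under $\delta_\varepsilon$, so $P\ge0$. In the region $|s|\le|t|$, relations (5.1) hold with $\rho^2=|w|^2+|c|$.

Suppose now that $h(\xi_j)<-\beta|g(\xi_j)|$ with $\xi_j\to0$. In Case 3, the proof of Lemma 2.2 b) shows that the normalized points $\eta_j$ accumulate only at critical points of $g$, that is, on the $t$-axis. Hence $|s_j|\le|t_j|$ for large $j$.

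In both cases, (5.1) gives $P=o(\rho^2)$ and $g=o(\rho^2)$ at $\xi_j$. It follows that $\partial_wP=o(\rho)$ and $|w|\ge\rho/C$ there. We can therefore reach $Z$ by changing the largest component of $w$ by $O(|g|/\rho)=o(\rho)$. Along this segment $\partial_wh=o(\rho)$. So $h(\xi_j)\ge-o(|g(\xi_j)|)$, a contradiction. ∎

We turn to Problem (I). As in [1], $F$ is *$M$-regular* at $x_0$ if $F'(x_0)X-M=Y$. This is Robinson's condition. It implies that
$$\operatorname{dist}(x,F^{-1}(M))\le C\operatorname{dist}(F(x),M)\tag{5.2}$$
near $x_0$. It also implies that, if $x_0$ locally solves Problem (I), there is $\Lambda\le0$ on $M$ with $f_0'(x_0)+\Lambda\circ F'(x_0)=0$. See [12, Theorems 2.87 and 3.9].

**THEOREM 5.2.** *Let $F$ satisfy (i), (ii) and be $M$-regular at $x_0$.*

*a) Suppose that $g\equiv0$ or that $g$ is in the table of Theorem 3.1. Then for every smooth $f_0$ for which $x_0$ locally solves Problem (I), there is $\Lambda\le0$ on $M$ such that $x_0$ locally solves Problem (III) for every $\beta>0$.*

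*b) Suppose that $g''(0)$ is indefinite and that $\langle\Lambda_0,y\rangle\le-\gamma\|y\|$ on $M$ for some $\Lambda_0\in Y^*$ and $\gamma>0$. Then the conclusion of a) holds only if $g$ is in the table.*

*Proof.* a) The point $x_0$ also locally solves Problem (II). Take $h$ and $p$ as in Lemma 2.1. By Theorem 3.1, $\lambda_-\le\lambda_+$.

By $M$-regularity, $M$ contains vectors of both forms $(d,1)$ and $(d,-1)$. Put
$$a=\sup\{-\langle p,d\rangle:(d,-1)\in M\},\qquad b=\inf\{\langle p,d\rangle:(d,1)\in M\}.$$
The vectors with non-zero last component are dense in $M$. So $(-p,\lambda)$ is non-positive on $M$ exactly when $a\le\lambda\le b$. The multiplier rule shows that $a\le b$, and both numbers are finite.

Let $(d,1)\in M$ and $g(\xi)>0$. By (2.2),
$$F(g(\xi)d,\xi)=g(\xi)(d,1)+o(g(\xi)).$$
By (5.2), the point $(g(\xi)d,\xi)$ is within $o(g(\xi))$ of the feasible set. Local optimality and (2.2) now give $h+\langle p,d\rangle g\ge-o(g)$ on $\{g>0\}$. Thus $\lambda_-\le b$. The same argument at $(|g(\xi)|d,\xi)$, with $(d,-1)\in M$ and $g(\xi)<0$, gives $\lambda_+\ge a$.

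The intervals $[a,b]$ and $[\lambda_-,\lambda_+]$ therefore have a common point $\lambda$. By the proof of Lemma 2.1, $\Lambda=(-p,\lambda)$ is as required.

b) Let $h$ be a test function. By the splitting lemma and Lemma 3.1 a), $h(\xi)\ge-C\|F(u,\xi)\|$. So for small $\varepsilon>0$ the point $x_0$ locally solves Problem (I) with
$$f_0=\varepsilon h(\xi)-\langle\Lambda_0,F\rangle .$$
Restricting Problem (III) to $u=0$ yields a multiplier for $h$. It remains to apply Lemma 2.1 and Theorem 3.1. ∎

*Remark.* If the functional found in a) satisfies $\langle\Lambda,y\rangle\le-\gamma\|y\|$ on $M$, then $\varphi_\beta$ is a local K-function of Problem (I) for $0<\beta\le\gamma$.

*Example 5.1.* Consider in $\mathbb R^5$ the constraints
$$g-u\le0,\qquad -g-u\le0,\qquad\text{where } g=w_1^2-w_2^2-t(s^2\pm t^2).$$
They are $M$-regular at $0$ for the non-positive quadrant $M$, and the two choices of sign give the same derivatives up to order two.

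With the minus sign, $g$ is in the table, and Theorem 5.2 a) applies to every smooth objective. With the plus sign, take
$$f_0=u+w_1^2+w_2^2+t^3.$$
On the feasible set $|t|^3\le|g|+|w|^2\le u+|w|^2$, so $0$ is a solution. The Kuhn–Tucker conditions hold with the positive multipliers $\frac12,\frac12$. Nevertheless, by Step 5, 1) with $k=3$, there is no $\Lambda$ for which $0$ locally solves Problem (III) for all $\beta>0$.
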